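# On the Value of Labels in Feature Cluster-aware Supervised Learning (F-CluSL): Shortlists, Tight Bounds, and Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

Feature cluster-aware supervised learning (F-CluSL) groups $p$ features into $K$ clusters while training a predictor on the cluster centers. This paper asks how many groupings must be prepared, before any label is seen, so that one of them is nearly optimal whatever the labels turn out to be. For predictors with one linear score, we prove that $K^{O(1/\epsilon^2)}$ groupings achieve the ratio $1+\epsilon$ simultaneously for all responses, losses, and tuning parameters. This number depends on neither the sample size nor the number of features. The order of the exponent is optimal, already for least squares. We also turn any $\alpha$-approximation algorithm for k-means into a polynomial-time construction of such a list with ratio $\alpha(1+\epsilon)^2$. Consequently, least-squares F-CluSL has exactly the same approximation threshold as Euclidean k-means. Short lists continue to exist when the norm of the coefficients is penalized.

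*Key words:* Feature Clustering, Supervised Learning, k-means, Approximation Algorithms, Metric Entropy.

## 1. Introduction

Chen and Xie (2022) introduced two frameworks that optimize a clustering and a predictor together. CluSL clusters the samples, and F-CluSL clusters the features. Both rest on the premise that the responses should steer the clustering. We measure how much steering is possible through the following question.

> *How many partitions must be written down, knowing only the data matrix, so that for every response one of them is nearly optimal?*

For CluSL, the answer is all of them. With a constant covariate and squared loss, each partition is the only one of cost zero when the responses are its cluster indices. One might expect the same for F-CluSL, whose partitions are exponentially many in $p$. We show instead that $K^{\Theta(1/\epsilon^2)}$ partitions are necessary and sufficient for large $K$. Thus, at accuracy $\epsilon$, the labels contribute only $O(\epsilon^{-2}\log K)$ bits to the clustering.

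### 1.1. Relevant Literature

**Supervised clustering of features.** Park et al. (2007) and Bühlmann et al. (2013) cluster the features first and then regress on cluster averages. Roulet et al. (2015) choose the clusters jointly with the predictor and analyze a projected gradient method on random designs. They also write their ridge objective in terms of the between-cluster scatter matrix, and Proposition 1 below is an analogue for F-CluSL. That proposition is related to reduced k-means (De Soete and Carroll 1994), supervised principal component analysis (Ritchie et al. 2020), and total least squares (Golub and Van Loan 1980). Chen and Xie (2022) study convergence of their F-RAM algorithm to approximate stationary points and leave approximation ratios open. We know of no earlier approximation guarantee for F-CluSL.

**Lists and stability in k-means.** Bhattacharya et al. (2018) construct lists of center sets that serve an unknown partition, and show that such lists must be exponentially long in $K$. Our lists consist of partitions, serve an unknown learning task, and have length polynomial in $K$. Awasthi et al. (2010) give an approximation scheme for k-means when removing a cluster is costly, and Goyal et al. (2019) accelerate it. We borrow their distinction between cheap and expensive clusters. We also borrow the division into stable and unstable instances used by Charikar et al. (2026), among others. These works approximate the k-means optimum, whereas we must approximate a solution whose centers are displaced by unseen labels.

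### 1.2. Summary of Contributions

We consider squared Euclidean dissimilarity and predictors with $q$ linear scores.

(i) An optimal k-means partition of the features is within a factor 2 of optimal for every task, and this factor is tight (Proposition 2).

(ii) A list of $K^{O(q/\epsilon^2)}$ partitions achieves $1+\epsilon$ for every task (Theorem 1). Least squares requires $K^{\Omega(1/\epsilon^2)}$ partitions when $K\ge\epsilon^{-3}$ (Theorem 2).

(iii) For fixed $q$ and $\epsilon$, any $\alpha$-approximation for k-means yields, in polynomial time, a list of the same size with ratio $\alpha(1+\epsilon)^2$ (Theorem 3).

(iv) For $q=1$ and an arbitrary penalty on the Euclidean norm of the induced feature coefficients, $K^{O(1/\epsilon^4)}$ partitions suffice (Theorem 4).

Sections 2 to 5 prove these results in order, and Section 6 discusses their limits.

*Notation:* We write $[K]=\{1,\dots,K\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The orthogonal projection onto $V$ is $\Pi_V$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

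## 2. Model Formulation

### 2.1. Setting

The features $x_1,\dots,x_p\in\mathbb R^n$ are the columns of $X$. We assume $2\le K\le\min\{n,p\}$ and $1\le q\le K$. A partition is given by an onto map $\delta:[p]\to[K]$. For centers $M=(m_1,\dots,m_K)\in\mathbb R^{n\times K}$, let
$$D(\delta,M)=\sum_{j\in[p]}\|x_j-m_{\delta(j)}\|^2 .$$
F-CluSL is the problem
$$v^*=\min_\delta v(\delta),\qquad v(\delta)=\inf_{M,\ \theta\in\mathbb R^{K\times q}}\big\{L(M\theta)+\rho D(\delta,M)\big\}.\tag{1}$$

Here $\rho>0$, and $L:\mathbb R^{n\times q}\to[0,\infty)$ is an arbitrary function. It absorbs the responses and any minimization over intercepts or scale parameters. We call $(L,\rho)$ a *task*. Least squares, $L(z)=\|y-z\|^2$, and logistic regression have $q=1$. The multi-class hinge loss has one score per class.

**Definition 1.** A set $\mathcal L$ of partitions is a *$\beta$-shortlist* for $(X,K,q)$ if $\min_{\delta\in\mathcal L}v(\delta)\le\beta v^*$ for every task.

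Consider a partition with any number of clusters $C_k$, of sizes $p_k$ and means $c_k$. Let $H$ have columns $\mathbf 1_{C_k}/\sqrt{p_k}$, and put
$$P=HH^\top,\qquad U=XH,\qquad \Sigma_\delta=X(I-P)X^\top,\qquad A(\delta)=\operatorname{tr}\Sigma_\delta .$$
Thus $\Sigma_\delta$ is the within-cluster scatter matrix, $A(\delta)$ is the k-means cost, and $UU^\top=XX^\top-\Sigma_\delta$. With $\widetilde M=M\operatorname{diag}(\sqrt{p_k})$,
$$D(\delta,M)=A(\delta)+\sum_kp_k\|m_k-c_k\|^2=A(\delta)+\|U-\widetilde M\|_F^2.\tag{2}$$
In particular, $v(\delta)\ge\rho A(\delta)$. The minimum of (2) over centers in a subspace $V$ is
$$D_V(\delta)=A(\delta)+\|(I-\Pi_V)U\|_F^2=\|(I-\Pi_V)X\|_F^2+\operatorname{tr}(\Pi_V\Sigma_\delta).\tag{3}$$

**Observation 1.** *Merging clusters $k$ and $l$ adds $\frac{p_kp_l}{p_k+p_l}(c_k-c_l)(c_k-c_l)^\top$ to $\Sigma_\delta$. Hence a merge raises $D_V$ by no more than it raises $A$, and splitting a cluster never raises $D_V$.*

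### 2.2. Model Properties

We first show that $v(\delta)$ depends on the partition only through $\Sigma_\delta$. For a subspace $V$, let $g(V)$ be the infimum of $L$ over matrices with columns in $V$.

**Proposition 1.** *For every task and partition,*
$$v(\delta)=\inf_{\dim V=K}\{g(V)+\rho D_V(\delta)\},\tag{4}$$
$$v(\delta)=\rho A(\delta)+\inf_{\dim Z=q}\Big\{g(Z)+\rho\sum_{i=K-q+1}^{K}\lambda_i\big(\Pi_{Z^\perp}(XX^\top-\Sigma_\delta)\Pi_{Z^\perp}\big)\Big\}.\tag{5}$$
*For least squares,*
$$v(\delta)=\rho A(\delta)+\lambda_{\min}\big([\sqrt\rho\,U,\ y]^\top[\sqrt\rho\,U,\ y]\big).\tag{6}$$

*Proof:* The columns of any $M$ lie in a $K$-dimensional subspace, which gives "$\ge$" in (4). Conversely, the matrices whose columns span $V$ are dense among those with columns in $V$. For each of them, $M\theta$ ranges over all $n\times q$ matrices with columns in $V$. This gives "$\le$".

Next, $g(V)$ is the infimum of $g(Z)$ over $q$-dimensional subspaces $Z\subseteq V$. For fixed $Z$, the Eckart–Young theorem shows that the minimum of $\|(I-\Pi_V)U\|_F^2$ over $V\supseteq Z$ is the sum of the last $q$ of the $K$ squared singular values of $\Pi_{Z^\perp}U$. This proves (5).

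Finally, for $\theta\in\mathbb R^K$,
$$\min_{\widetilde M}\big\{\|y-\widetilde M\theta\|^2+\rho\|U-\widetilde M\|_F^2\big\}=\frac{\|y-U\theta\|^2}{1+\|\theta\|^2/\rho}.$$
This is the Rayleigh quotient of the matrix in (6) at $(-\theta/\sqrt\rho,1)$. Multiples of these vectors are dense in $\mathbb R^{K+1}$, which proves (6). Q.E.D.

**Corollary 1.** *For every task and all partitions $\delta,\delta'$,*
$$v(\delta')\le v(\delta)+\rho A(\delta'),\tag{7}$$
$$v(\delta')\le v(\delta)+\rho\big(A(\delta')-A(\delta)\big)+\rho\sqrt q\,\|\Sigma_{\delta'}-\Sigma_\delta\|_F.\tag{8}$$

*Proof:* By (3), $D_V(\delta')\le D_V(\delta)+A(\delta')$, so (4) gives (7). By the Hoffman–Wielandt and Cauchy–Schwarz inequalities, the eigenvalue sum in (5) is $\sqrt q$-Lipschitz in $\Sigma_\delta$ for the Frobenius norm. This gives (8). Q.E.D.

**Proposition 2.** *If $\delta'$ is an $\alpha$-approximate k-means partition into $K$ clusters, then $\{\delta'\}$ is a $(1+\alpha)$-shortlist. For $\alpha=1$, the factor 2 is tight.*

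*Proof:* Since $\rho A(\delta')\le\alpha v^*$, the first claim follows from (7).

For tightness, take least squares with $K=2$, $\rho=1$, $y=(4,0,0)$, and the four features $(\pm1,\pm(1+\eta),2)$. For small $\eta>0$, the unique k-means optimum splits by the second coordinate. By (6), its value is $4+4(1+\eta)^2$. Splitting by the first coordinate has value $4(1+\eta)^2$. Let $\eta\to0$. Q.E.D.

We remark that Proposition 2 freezes the partition but still trains the centers. The distinction matters even for large $\rho$. For the single feature $(1,0)$, one cluster, and $y=(1,1)$, freezing the center gives the value 1, whereas (6) is below 1 for every $\rho$. Thus the finite threshold in Proposition 3 of Chen and Xie (2022) need not exist when the centers are frozen.

## 3. Shortlists with Their Size Analysis

### 3.1. The Pruning Algorithm

Each inequality in Corollary 1 gives a rule for discarding partitions without consulting the task.

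**Algorithm 1** (Pruning). *Input:* a nonempty family $\mathcal F$ of partitions and $\epsilon\in(0,1]$.

1. Sort $\mathcal F$ by nondecreasing $A$. Keep the first partition, and call its cost $A_0$.
2. Scan the others in order. Keep $\delta$ if both of the following hold:
   - (a) $\epsilon A(\delta)<A_0$;
   - (b) $\sqrt q\,\|\Sigma_\delta-\Sigma_{\delta'}\|_F>\epsilon A(\delta)$ for every $\delta'$ already kept.

*Output:* the set $\mathcal L$ of kept partitions.

### 3.2. Upper Bound

The key fact is a packing bound for scatter matrices that is free of $n$ and $p$. Its proof uses Maurey's sampling method (Pisier 1981), together with a change of measure that removes the dependence on $p$.

**Lemma 1.** *Let $W>0$ and let $T$ be a positive integer. Suppose that every partition in a family has $A(\delta)\le W$, and that any two satisfy $\|\Sigma_\delta-\Sigma_{\delta'}\|_F>32W/\sqrt T$. Then the family has at most $4(3K^2)^T$ members.*

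*Proof:* Fix one member as a reference, with clusters $\widehat C_k$ and means $\hat c_k$. Let $\hat x_j$ be the reference mean of feature $j$ and let $r_j=x_j-\hat x_j$. In matrix form, $X=\widehat X+R$ with $\|R\|_F^2\le W$.

Consider any member $\delta$. Its matrix $P$ is symmetric and nonnegative, has unit row sums, and satisfies $\|P\|=1$ and $\|P\|_F^2=K$. Put $Y=\widehat X(I-P)$, so that $\|Y\|_F\le2\sqrt W$. Then
$$\Sigma_\delta-RR^\top=YY^\top+(YR^\top+RY^\top)-RPR^\top .$$

We expand the right side as $\sum_\omega w_\omega B_\omega$ with $w_\omega\ge0$ and $\|B_\omega\|_F\le1$, and give each index a mass $\mu_\omega>0$. Only the weights $w_\omega$ will depend on $\delta$. Let $u_{kl}$ be the unit vector along $\hat c_k-\hat c_l$, or zero if the two means coincide. Let $\bar r_j=r_j/\|r_j\|$ when $r_j\neq0$.

*First term.* We have $YY^\top=\frac12\sum_{i,j}P_{ij}(\hat x_i-\hat x_j)(\hat x_i-\hat x_j)^\top$. For $(k,l)\in[K]^2$, take
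$$B=u_{kl}u_{kl}^\top,\qquad w=\tfrac12\|\hat c_k-\hat c_l\|^2\sum_{i\in\widehat C_k,\,j\in\widehat C_l}P_{ij},\qquad \mu=\frac1{4K^2}.$$
Then $\sum w=\|Y\|_F^2\le4W$ and $\sum w^2/\mu\le64K^2W^2$.

*Second term.* We have $YR^\top=\sum_{i,j}P_{ij}(\hat x_j-\hat x_i)r_j^\top$. Put $h_{jl}=\|\hat x_j-\hat c_l\|\sum_{i\in\widehat C_l}P_{ij}$. Jensen's inequality gives
$$\sum_j\Big(\sum_lh_{jl}\Big)^2\le\sum_{i,j}P_{ij}\|\hat x_i-\hat x_j\|^2\le8W.$$
For each $(j,l)$ with $r_j\ne0$, where $j\in\widehat C_k$, take
$$B=\tfrac12(u_{kl}\bar r_j^\top+\bar r_ju_{kl}^\top),\qquad w=2\|r_j\|h_{jl},\qquad\mu=\frac{\|r_j\|^2}{4KW}.$$
Then $\sum w\le6W$ by Cauchy–Schwarz, and $\sum w^2/\mu\le128KW^2$.

*Third term.* For each $(i,j)$ with $r_i,r_j\ne0$, take
$$B=-\bar r_i\bar r_j^\top,\qquad w=P_{ij}\|r_i\|\|r_j\|,\qquad\mu=\frac{\|r_i\|^2\|r_j\|^2}{4W^2}.$$
Then $\sum w\le W$ and $\sum w^2/\mu\le4KW^2$.

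Add one index with $B=0$, $\mu=1/4$, and the weight that brings the total weight to $11W$. Now $\sum\mu_\omega\le1$, and the probability vector $\pi=w/(11W)$ satisfies
$$\sum_\omega\frac{\pi_\omega^2}{\mu_\omega}\le\frac{64K^2+132K+484}{121}\le3K^2.$$

Let $E_\delta$ be the set of tuples $(\omega_1,\dots,\omega_T)$ such that
$$\Big\|RR^\top+\frac{11W}T\sum_{t}B_{\omega_t}-\Sigma_\delta\Big\|_F\le\frac{16W}{\sqrt T}.$$
Under $\pi^{\otimes T}$, the square of the left side has mean at most $121W^2/T$. Markov's inequality gives $\pi^{\otimes T}(E_\delta)\ge1/2$, and Cauchy–Schwarz then gives
$$\tfrac14\le(3K^2)^T\,\mu^{\otimes T}(E_\delta).$$
The sets $E_\delta$ are disjoint by the separation hypothesis. Summing over $\delta$ completes the proof. Q.E.D.

**Theorem 1.** *Algorithm 1 keeps at most $K^{O(q/\epsilon^2)}$ partitions, and for every task,*
$$\min_{\delta\in\mathcal L}v(\delta)\le(1+\epsilon)\min_{\delta\in\mathcal F}v(\delta).$$
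*In particular, every $X$ has a $(1+\epsilon)$-shortlist of size $K^{O(q/\epsilon^2)}$.*

*Proof:* If $\delta$ fails test (a), apply (7) with $\delta'$ equal to the first partition. If it fails test (b), apply (8) with the responsible $\delta'$, which has $A(\delta')\le A(\delta)$. Either way, a kept $\delta'$ satisfies
$$v(\delta')\le v(\delta)+\epsilon\rho A(\delta)\le(1+\epsilon)v(\delta).$$

If $A_0=0$, only one partition is kept. Otherwise the kept costs lie in at most $1+\log_2(1/\epsilon)$ intervals of the form $[W/2,W)$. Within one interval, the kept scatter matrices are more than $\epsilon W/(2\sqrt q)$ apart. Apply Lemma 1 with $T=\lceil4096q/\epsilon^2\rceil$.

For the last claim, let $\mathcal F$ contain all partitions. Q.E.D.

### 3.3. Matching Lower Bound

We construct about $\epsilon^{-2}$ features, each of which can join many clusters at the same k-means cost. The response breaks all these ties at once.

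**Theorem 2.** *There is an $\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$ and $K\ge\epsilon^{-3}$, there is a binary matrix $X$ for which every $(1+\epsilon)$-shortlist has $K^{\Omega(1/\epsilon^2)}$ members. This holds even if the list need only serve least-squares tasks with $\rho=1$.*

*Proof:* **Step 1: the instance.** Let $s\le K/2$ be a positive integer, to be chosen later. Put $r=\lfloor K/s\rfloor$ and $N=900s$. Choose disjoint groups $G_1,\dots,G_s\subseteq[K]$ of size $r$, and name the standard basis vectors $e_0,e_1,\dots,e_K,f_1,\dots,f_s$.

Define $a_k=e_k+f_i$ for $k\in G_i$, and $a_k=e_k$ for $k$ in no group. The features are $N$ copies of each $a_k$ and one copy of each $z_i=e_0+f_i$. The distance $\|z_i-a_k\|$ equals $\sqrt2$ for $k\in G_i$ and is at least $\sqrt3$ otherwise.

Each $\sigma\in G_1\times\dots\times G_s$ defines a *regular* partition, which puts the copies of $a_k$ in cluster $k$ and puts $z_i$ in cluster $\sigma_i$. All regular partitions have $A(\sigma)=2sN/(N+1)$. For $\tau\in G_1\times\dots\times G_s$, define a unit vector $t$ and a response $y_\tau$ by
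$$t=\frac{1}{\sqrt{s(1-1/r)}}\sum_{i\in[s]}\Big(e_{\tau_i}-\frac1r\sum_{k\in G_i}e_k\Big),\qquad y_\tau=\sqrt s\,(e_0+t).$$
Write $v_\tau$ for the corresponding value function. Taking $\theta=0$ shows that $v_\tau(\sigma)\le4s$.

**Step 2: only regular partitions matter.** Suppose that $\delta$ is $(1+\epsilon)$-optimal for some $y_\tau$, so that $v_\tau(\delta)\le8s$. Consider any $(M,\theta)$ whose objective with $\delta$ is at most $9s$.

Every $a_k$ has a center within distance $\sqrt{9s/N}=0.1$. The $a_k$ are at least $\sqrt2$ apart, so we can label the clusters to have $\|m_k-a_k\|\le0.1$. A copy of $a_k$ outside cluster $k$ costs more than 1. Hence cluster $k$ holds most copies of $a_k$, and the labeling depends on $\delta$ alone.

Return every copy of $a_k$ to cluster $k$. If $z_i$ lies in a cluster outside $G_i$, move it to the first cluster of $G_i$. These moves do not raise $D(\cdot,M)$, since $\sqrt2+0.1<\sqrt3-0.1$. They produce a regular partition $\sigma$ that depends only on $\delta$ and satisfies $v_\tau(\sigma)\le v_\tau(\delta)$. We may therefore assume that the list consists of regular partitions.

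**Step 3: the value of a regular partition.** Put $\kappa=1/30$ and $B_0=[a_1,\dots,a_K,\kappa(e_0+t)]$. Let $\chi\in\{0,1\}^K$ be the indicator of $\{\sigma_1,\dots,\sigma_s\}$, and let $w=(\chi/N,0)\in\mathbb R^{K+1}$. Column $\sigma_i$ of $U/\sqrt N$ is $(Na_{\sigma_i}+z_i)/\sqrt{N(N+1)}$. Hence
$$N^{-1/2}[U,y_\tau]=B_0+e_0w^\top+E,\qquad\|E\|=O(1/s).$$
Indeed, the $s$ nonzero columns of $E$ are mutually orthogonal vectors of norm $O(1/N)$, plus multiples of $e_0$ of size $O(1/N^2)$.

The last column has norm below 1, so deleting $E$ changes the smallest squared singular value by $O(1/s)$. View $t$ as a vector in $\mathbb R^K$, and let $e_*$ be the last basis vector of $\mathbb R^{K+1}$. The remaining Gram matrix is $Q+F$, where
$$Q=\begin{pmatrix}I+J&\kappa t\\ \kappa t^\top&2\kappa^2\end{pmatrix},\qquad F=\kappa(e_*w^\top+we_*^\top)+ww^\top,\qquad J=\sum_i\mathbf 1_{G_i}\mathbf 1_{G_i}^\top .$$

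Since $Jt=0$, the plane spanned by $(t,0)$ and $e_*$ is invariant under $Q$. On this plane, $Q$ acts as $\left(\begin{smallmatrix}1&\kappa\\ \kappa&2\kappa^2\end{smallmatrix}\right)$, and on its orthogonal complement $Q\succeq I$. Thus the smallest eigenvalue $\lambda_0$ is at most $2\kappa^2$, and all others are at least 1. Its unit eigenvector is $u=(-at,b)$, with absolute constants $a,b>0$.

As $\|F\|\le1/(900\sqrt s)$, perturbation of a simple eigenvalue with constant gap gives
$$\lambda_{\min}(Q+F)=\lambda_0+u^\top Fu+O(1/s)=\lambda_0-2\kappa ab\,\frac{t^\top\chi}N+O(1/s).$$
Let $h=|\{i:\sigma_i=\tau_i\}|$. Then $t^\top\chi=(h-s/r)/\sqrt{s(1-1/r)}$. By (6), there are absolute constants $c\in(0,1)$ and $C$ such that
$$v_\tau(\sigma)-v_\tau(\tau)\ge\frac{4c(s-h)}{\sqrt s}-C.\tag{9}$$

**Step 4: counting.** Take $s=\lfloor(c/(8\epsilon))^2\rfloor$. For small $\epsilon$ and $h\le3s/4$, the right side of (9) exceeds $4\epsilon s\ge\epsilon v_\tau(\tau)$. Hence $\sigma$ can serve $y_\tau$ only if $h>3s/4$.

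For fixed $\sigma$ and uniformly random $\tau$, we have $\mathbb E\,r^h=(2-1/r)^s\le r^{3s/5}$, because $r\ge2$. Therefore $\Pr(h>3s/4)\le r^{-3s/20}$, and the list needs at least $r^{3s/20}$ members. Since $s\le K^{2/3}$, this number is $K^{\Omega(1/\epsilon^2)}$. Q.E.D.

## 4. A Polynomial-time Algorithm with Its Approximation Analysis

We now supply Algorithm 1 with a family of polynomial size. Fix a polynomial-time $\alpha$-approximation algorithm for Euclidean k-means, with $\alpha$ constant.

The construction rests on a dichotomy. If an optimal partition admits $q$ cheap merges, then the $q$ freed centers can supply all the directions the predictor needs. Otherwise fewer than $q$ merges lead to well-separated clusters, which can be approximated without the labels.

### 4.1. Separated Partitions

The next lemma combines the sampling argument of Inaba et al. (1994) with an enumeration of perceptron updates. Dutta et al. (2017) used the latter device for stable 2-means instances.

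**Lemma 2.** *Let $K'\le K$ and $\gamma\in(0,1]$. With one k-means call and $p^{O(\alpha^4/\gamma^4)}$ polynomial-time steps, one can compute from $X$ a family $\mathcal F_{K'}$ of partitions into at most $K'$ clusters with the following property.*

*Suppose that $\delta$ has $K'$ clusters, that $D(\delta,M)\le W$ with $W>0$, and that every merge of two clusters of $\delta$ raises $A$ by at least $\gamma W$. Then some $\delta'\in\mathcal F_{K'}$, suitably labeled, satisfies*
$$D(\delta',M)\le D(\delta,M)+\gamma W.$$

*Proof:* The case $K'=1$ is trivial. Otherwise, Observation 1 gives
$$p_k\|c_k-c_l\|^2\ge\gamma W\qquad(k\ne l).\tag{10}$$

**Step 1: rough centers.** Run the k-means algorithm with $K'$ clusters, and let $\hat x_j$ be the center it assigns to $x_j$. Put $E_k=\sum_{j\in C_k}\|\hat x_j-c_k\|^2$. Then $\sum_kE_k\le(\sqrt\alpha+1)^2W\le4\alpha W$.

If $E_k\le\gamma W/16$, let $b_k$ be the computed center nearest to $c_k$. It satisfies $p_k\|b_k-c_k\|^2\le E_k$.

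At most $64\alpha/\gamma$ clusters remain. For each of them, put
$$A_k=\sum_{j\in C_k}\|x_j-c_k\|^2,\qquad h_k=\Big\lfloor\frac{16A_k}{\gamma W}\Big\rfloor+1.$$
The average $b$ of $h_k$ independent uniform draws from $C_k$ satisfies $\mathbb E\,p_k\|b-c_k\|^2=A_k/h_k$. Choose $b_k$ to be an outcome no worse than this mean. Altogether at most $80\alpha/\gamma$ features are drawn, and
$$p_k\|b_k-c_k\|^2\le\frac{\gamma W}{16}\ \text{ for all }k,\qquad\sum_kp_k\|b_k-c_k\|^2\le5\alpha W.\tag{11}$$

By (10) and (11), $\|b_k-b_l\|\ge\frac12\|c_k-c_l\|>0$. So $\{b_k\}$ arises from the computed centers by replacing at most $64\alpha/\gamma$ of them with averages of the drawn features. We enumerate all $p^{O(\alpha/\gamma)}$ sets of $K'$ distinct points of this form, and follow the correct one below.

**Step 2: a sparse description of $M$.** Let $t_k=\min_{l\ne k}\|b_k-b_l\|$ and $u_k=(m_k-b_k)/t_k$. Then $p_kt_k^2\ge\gamma W/4$, so (2) and (11) give
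$$\sum_k\|u_k\|^2\le\frac4{\gamma W}\cdot2(W+5\alpha W)\le\frac{48\alpha}\gamma.$$
Let $\xi^*\in(\mathbb R^{n+1})^{K'}$ have $k$th block $(u_k,\|u_k\|^2)$. Then $\|\xi^*\|^2\le2(48\alpha/\gamma)^2$.

Put $d_{jk}=\|x_j-b_k\|^2$. Let $\phi_{jk}$ have $k$th block $(-2t_k(x_j-b_k),\,t_k^2)$ and zeros elsewhere. Then
$$\|x_j-m_k\|^2=d_{jk}+\langle\phi_{jk},\xi^*\rangle.$$

Let $\nu(j)$ minimize $d_{jk}$ over $k$. For $k\ne\nu(j)$, both $t_k^2$ and $t_{\nu(j)}^2$ are at most $\|b_k-b_{\nu(j)}\|^2\le4d_{jk}$. Hence the vector
$$\psi_{jk}=(\phi_{jk}-\phi_{j\nu(j)})/d_{jk}$$
has norm at most 8.

Set $\eta=\gamma/(12\alpha)$ and start from $\xi=0$. Whenever $|\langle\psi_{jk},\xi^*-\xi\rangle|>\eta$, add $\pm(\eta/64)\psi_{jk}$ to $\xi$, using the sign of this inner product. Each update lowers $\|\xi^*-\xi\|^2$ by at least $\eta^2/64$. After $O(\alpha^4/\gamma^4)$ updates, we therefore have
$$|\langle\psi_{jk},\xi^*-\xi\rangle|\le\eta\qquad\text{for all }j\text{ and all }k\ne\nu(j).\tag{12}$$
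The vectors $\psi_{jk}$ depend only on $X$ and $\{b_k\}$. We enumerate all $p^{O(\alpha^4/\gamma^4)}$ update sequences of at most this length.

**Step 3: assignment.** For each enumerated $\xi$, put into $\mathcal F_{K'}$ the partition defined by
$$\delta'(j)\in\arg\min_k\big\{(1+\eta)d_{jk}+\langle\phi_{jk},\xi\rangle\big\}.$$
Subtracting $\langle\phi_{j\nu(j)},\xi-\xi^*\rangle$ from every score does not change the minimizer. Under (12), the resulting $k$th score lies between $\|x_j-m_k\|^2$ and $\|x_j-m_k\|^2+2\eta d_{jk}$. Thus
$$D(\delta',M)\le D(\delta,M)+2\eta\sum_jd_{j\delta(j)}.$$
By (2) and (11), the last sum is at most $6\alpha W$. Since $12\alpha\eta=\gamma$, the lemma follows. Q.E.D.

### 4.2. Approximation Analysis

**Algorithm 2** (Shortlist construction). *Input:* $X$, $K$, $q$, and $\epsilon\in(0,1]$.

1. With $\gamma=\epsilon/(2q)$, collect the families $\mathcal F_{K'}$ for $K-q<K'\le K$.
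2. Add an $\alpha$-approximate k-means partition into $K$ clusters and, if $q<K$, one into $K-q$ clusters.
3. Split clusters arbitrarily until every collected partition has exactly $K$ clusters.
4. Apply Algorithm 1.

**Theorem 3.** *Algorithm 2 returns an $\alpha(1+\epsilon)^2$-shortlist of size $K^{O(q/\epsilon^2)}$. Its running time is $p^{O((\alpha q/\epsilon)^4)}$ times a polynomial in the input size.*

*Proof:* Fix a task, a partition $\delta$, and a $K$-dimensional subspace $V$. Let $W=D_V(\delta)$. By (4) and Theorem 1, it suffices to find a partition $\delta'$, present after Step 3, with
$$v(\delta')\le g(V)+\rho\alpha(1+\epsilon)W.\tag{13}$$

If $W=0$, the approximate partition into $K$ clusters has k-means cost zero, and (7) gives (13).

Suppose that $W>0$. Starting from $\delta$, repeatedly perform a merge that raises $A$ by less than $2\gamma W$. Stop when no such merge exists or $q$ merges have been made. Let $\bar\delta$ be the result, reached after $i$ merges. By Observation 1,
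$$A(\bar\delta)\le D_V(\bar\delta)\le(1+2i\gamma)W\le(1+\epsilon)W.$$

*Case 1: $i<q$.* Apply Lemma 2 to $\bar\delta$ and its best centers in $V$, with $2W$ in place of $W$. Some member of $\mathcal F_{K-i}$ has
$$D_V\le(1+2i\gamma)W+2\gamma W\le(1+\epsilon)W.$$
Step 3 does not raise $D_V$, so (4) gives (13).

*Case 2: $i=q$.* The approximate partition into $K-q$ clusters has k-means cost at most $\alpha(1+\epsilon)W$. Let $\delta'$ be its refinement from Step 3.

For any $q$-dimensional $Z\subseteq V$, choose a $K$-dimensional subspace $V'$ containing both $Z$ and the $K-q$ cluster means. Then $g(V')\le g(Z)$ and $D_{V'}(\delta')\le\alpha(1+\epsilon)W$. Apply (4) and take the infimum over $Z$ to obtain (13). Q.E.D.

Call a partition $\beta$-approximate if $v(\delta)\le\beta v^*$.

**Corollary 2.** *Least-squares F-CluSL and Euclidean k-means have the same infimum of approximation ratios achievable in polynomial time.*

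*Proof:* Run Algorithm 2 and select the best member by the eigenvalue formula (6). Conversely, F-CluSL with $y=0$ is k-means. Q.E.D.

We remark that every k-means guarantee transfers with arbitrarily small loss, including the recent ones of Byrka et al. (2026) and Anand et al. (2026). For a randomized k-means algorithm, the conclusions hold whenever its calls succeed. Moreover, F-RAM never increases the objective (Chen and Xie 2022, Lemma 2). Starting it from nearly optimal centers for the selected partition therefore gives it the same guarantee, up to an arbitrarily small additive error.

## 5. Extension: Shortlists for Penalized F-CluSL

The proof of Proposition 1 allows arbitrarily large coefficients. We now show that the existence of short lists does not depend on this freedom.

Let $q=1$. Spreading each $\theta_k$ evenly over the features in $C_k$ gives a coefficient vector of norm $\|\tilde\theta\|$, where $\tilde\theta_k=\theta_k/\sqrt{p_k}$. This is the norm penalized by Roulet et al. (2015). For any $\Gamma:[0,\infty)\to[0,\infty]$ with $\Gamma(0)<\infty$, define
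$$v^\Gamma(\delta)=\inf_{\widetilde M,\tilde\theta}\Big\{L(\widetilde M\tilde\theta)+\Gamma(\|\tilde\theta\|)+\rho\big(A(\delta)+\|U-\widetilde M\|_F^2\big)\Big\}.$$
This covers ridge penalties and hard norm constraints.

**Theorem 4.** *Run Algorithm 1 on all partitions, with $\epsilon^2$ in place of $\epsilon$. The output has $K^{O(1/\epsilon^4)}$ members, and for all $L$, $\rho$, and $\Gamma$,*
$$\min_{\delta\in\mathcal L}v^\Gamma(\delta)\le(1+12\epsilon)\min_\delta v^\Gamma(\delta).$$

*Proof:* The size bound follows from Theorem 1. Let $\delta$ be discarded because of $\delta'$, and use primes for the quantities of $\delta'$. Fix $(\widetilde M,\tilde\theta)$, and write $A=A(\delta)$, $B=\|U-\widetilde M\|_F^2$, and $D=A+B$. It suffices to find a solution for $\delta'$ with the same scores, the same coefficient norm, and clustering cost at most $(1+12\epsilon)D$.

*Test (a) fails.* Then $A'\le\epsilon^2D$. The triangle inequality through $X$ gives
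$$\|U'H'^\top-\widetilde MH^\top\|_F\le\sqrt{A'}+\sqrt D\le(1+\epsilon)\sqrt D.$$
The square of the left side is $\|U'\|_F^2+\|\widetilde M\|_F^2-2\operatorname{tr}(U'^\top\widetilde MH^\top H')$. The contraction $H^\top H'$ is a convex combination of orthogonal matrices. Hence some orthogonal $O$ satisfies $\|U'-\widetilde MO\|_F\le(1+\epsilon)\sqrt D$. The solution $(\widetilde MO,O^\top\tilde\theta)$ has clustering cost at most $(1+4\epsilon)D$.

*Test (b) fails.* Then $A'\le A$ and $\|UU^\top-U'U'^\top\|\le\zeta^2$, where $\zeta=\epsilon\sqrt A$. Let $S$ and $S'$ be the positive semidefinite square roots of these two matrices. Operator monotonicity of the square root gives $\|S-S'\|\le\zeta$. Take polar decompositions $U=SO$ and $U'=S'O'$, where $O$ and $O'$ have $K$ orthonormal columns and their ranges contain those of $S$ and $S'$, respectively.

Write $\tilde\theta=\|\tilde\theta\|u$ with $\|u\|=1$. Put $u_0=O'^\top Ou$ and
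$$\beta=\|(I-O'O'^\top)Ou\|=\sqrt{1-\|u_0\|^2}.$$
Then $\|Uu-U'u_0\|=\|(S-S')Ou\|\le\zeta$.

Let $\sigma$ and $\sigma'$ be the smallest singular values of $U$ and $U'$, so that $\sigma'\le\sigma+\zeta$. If $\sigma>0$, then $Ou=Sz$ for some $z$ with $\|z\|\le1/\sigma$. Since $(I-O'O'^\top)S'=0$, we obtain $\beta\sigma\le\zeta$, which also holds when $\sigma=0$. Therefore $\beta\sigma'\le2\zeta$.

Add to $u_0$ a multiple of the last right singular vector of $U'$ to obtain a unit vector $u'$. With the sign chosen to make the cross term nonnegative, this multiple has size at most $\beta$. Thus $\|Uu-U'u'\|\le3\zeta$. The solution
$$\widetilde M'=U'+(\widetilde Mu-U'u')u'^\top,\qquad\tilde\theta'=\|\tilde\theta\|u'$$
has the required scores and norm. Its clustering cost is at most $A+(\sqrt B+3\epsilon\sqrt A)^2\le(1+12\epsilon)D$. Q.E.D.

## 6. Conclusion

For F-CluSL with one linear score, the search over feature clusterings can be reduced to $K^{\Theta(1/\epsilon^2)}$ candidates before the labels arrive. For least squares, supervision adds no approximation hardness to k-means.

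These guarantees concern the training objective and do not bound the test error. For losses other than least squares, Theorem 3 leaves one continuous training problem per listed partition. Its running time is polynomial but has a large exponent. Two questions remain open for the penalized model: whether the exponent $\epsilon^{-4}$ is necessary, and whether Corollary 2 still holds.
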